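# Budgeted Allocations via a Single Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and, independently, Chakrabarty & Goel showed that once bids are truncated at budgets, the natural LP relaxation of offline budgeted allocation can be rounded in deterministic polynomial time while keeping 3/4 of its value. We give a short proof. We put an explicit price on each edge of the Shmoys–Tardos slot graph and output a maximum-weight matching. The analysis comes down to the inequality $1-t+t^2\ge 3/4$.

## 1 Introduction

A search engine that sells keywords to advertisers can collect from each advertiser no more than that advertiser's budget. The resulting allocation problem has been studied both online (Mehta, Saberi, Vazirani & Vazirani [9]) and offline. This note gives a simpler proof of the basic rounding theorem for the offline version.

The input consists of a set $U$ of *bidders*, a set $V$ of $n$ *keywords*, bids $b_{i,j}$ and budgets $B_i$. All numbers are nonnegative rationals. A *fractional allocation* is a vector $x\ge 0$ with $\sum_i x_{i,j}\le 1$ for every keyword $j$. Its *value* is

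$$\sum_{i\in U}\min\Big\{B_i,\ \sum_{j\in V}b_{i,j}x_{i,j}\Big\}.$$

The problem asks for an integral allocation of maximum value, and maximizing over fractional allocations is its natural LP relaxation. Replacing $b_{i,j}$ by $\min\{b_{i,j},B_i\}$ changes the value of no integral allocation. We assume throughout that this *truncation* has been done.

**Known results.** Approximation ratios of $(1+\sqrt5)/2$, $e/(e-1)$ and $3/2$ were obtained by Garg, Kumar & Pandit [5], Andelman & Mansour [1], and Azar et al. [2], respectively. The LP has integrality gap at least $4/3$ [1]. Kalaitzis [6] gets slightly below $4/3$ by using the stronger configuration LP. We know of four proofs that the natural LP can be rounded to within $4/3$.

- Srinivasan [12] turns the fractional support into a forest and repeatedly perturbs it at random along maximal paths. He bounds the loss by a case analysis and derandomizes by conditional probabilities.
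- Chakrabarty & Goel [4] round iteratively, using the structure of extreme points and modifying bids and budgets along the way. Their alternative primal-dual algorithm loses a further factor $1+\epsilon$.
- Kalaitzis, Mądry, Newman, Poláček & Svensson [7, Section 3] split each bidder into slots, following Shmoys & Tardos [11], and decompose the result into a distribution over matchings. Their analysis caps each bid at a multiple of its slot's average. It bounds the loss in each slot through the conditional averages above and below the cap, and then telescopes these bounds.
- Kalaitzis [6, Section 4] analyzes the same distribution by an exchange argument that transforms it into a worst-case arrangement.

**Our results.** We reprove the theorem of [12, 4]: any fractional allocation for the truncated bids can be rounded, in deterministic polynomial time, to an integral one with at least 3/4 of its value.

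The closest earlier proof is that of [7]. We use the same slots, and also their idea of lowering the bids until no matching can exceed a budget. Our contribution is the rule for lowering them. We move every bid toward the bottom of its slot by one common fraction $t$, chosen once per bidder. This rule is linear, so the loss can be computed exactly in one line, with no slot-by-slot estimate or worst-case distribution. The proof has no randomization, iteration or case analysis. Its only outside tool, apart from solving the LP, is weighted bipartite matching.

Section 3 adjusts $t$ to recover the two extensions in [12], for small bids and for similar bids.

## 2 The algorithm and analysis

We use the following textbook fact [10, Chapters 17 and 18].

**Fact.** *Let a bipartite graph have nonnegative rational edge weights $w_e$. Suppose the numbers $y_e\ge0$ sum to at most 1 over the edges at each vertex. Then a maximum-weight matching has weight at least $\sum_e y_ew_e$, and one can be found in deterministic polynomial time.*

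Let $x$ be any rational fractional allocation, and let $L_i=\sum_j b_{i,j}x_{i,j}$ be the *load* of bidder $i$. Discard the bidders with budget zero. Whenever $L_i>B_i$, multiply all the $x_{i,j}$ of bidder $i$ by $B_i/L_i$. This preserves feasibility and value. So we may assume

$$b_{i,j}\le B_i\quad\text{and}\quad L_i\le B_i\qquad\text{for all } i,j, \tag{1}$$

and the value of $x$ is $\sum_i L_i$.

**Notation.** When discussing a single bidder we omit the index $i$, writing $b_j$, $x_j$, $B$ and $L$.

### 2.1 Slots and prices

Do the following for each bidder. Sort the keywords by nonincreasing bid. Starting at 0, lay them end to end on the real line, with keyword $j$ occupying a left-closed, right-open interval of length $x_j$. All these intervals lie in $[0,n)$.

For $k=1,\dots,n$, the bidder's $k$th *slot* is $[k-1,k)$. Let $y_{k,j}$ be the length of its overlap with the interval of $j$, and join slot $k$ to keyword $j$ by an edge if $y_{k,j}>0$. Let $h_k$ be the bid on the keyword covering the point $k$, or 0 if that point is uncovered; in particular $h_n=0$. Put $h_0=B$. By the sorting and (1),

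$$h_k\le b_j\le h_{k-1}\qquad\text{for every edge }(k,j). \tag{2}$$

Now set

$$a=h_1+\dots+h_n,\qquad t=a/B,$$

and give edge $(k,j)$ the *price*

$$w_{k,j}=(1-t)\,b_j+t\,h_k. \tag{3}$$

We now have a bipartite graph with the slots of all the bidders on one side and the keywords on the other. The algorithm finds a matching of maximum total price, and gives each matched keyword to the owner of its slot.

### 2.2 Analysis

Fix a bidder. The slots cut the interval of $j$ into pieces, so $\sum_k y_{k,j}=x_j$. A slot with $h_k>0$ is completely covered, so it has $\sum_j y_{k,j}=1$. Hence

$$\sum_{k,j}y_{k,j}\,b_j=L\qquad\text{and}\qquad\sum_{k,j}y_{k,j}\,h_k=a. \tag{4}$$

By (2), (4) and (1), we have $0\le a\le L\le B$, so $t\in[0,1]$. The prices therefore have three properties.

**(A)** *Each price lies between 0 and the bid.* Indeed, $w_{k,j}$ is a convex combination of $b_j$ and $h_k\le b_j$.

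**(B)** *In any matching, the bidder's prices add up to at most $B$.* Each slot is used at most once, so by (2) the total is at most

$$\sum_{k=1}^n\big((1-t)h_{k-1}+t\,h_k\big)=(1-t)h_0+a=(1-t)B+tB=B. \tag{5}$$

**(C)** *The price of $y$ is at least $3L/4$.* By (4), together with $a=tB\ge tL$,

$$\sum_{k,j}y_{k,j}w_{k,j}=(1-t)L+ta\ \ge\ (1-t+t^2)L\ \ge\ \tfrac34L. \tag{6}$$

Now consider all the bidders together. The numbers $y$ sum to at most 1 at each slot, and to $\sum_i x_{i,j}\le1$ at keyword $j$. By the Fact and (C), the matching we find has total price at least $\frac34\sum_iL_i$. By (A) and (B), each bidder's revenue, which is the smaller of its budget and the sum of its winning bids, is at least the total price of its matched edges. So our allocation has value at least $\frac34\sum_iL_i$.

The graph has $n|U|$ slots and its prices have polynomial bit-length, so the algorithm runs in polynomial time. An optimal $x$ can be found by linear programming, and its value is at least the integral optimum. We have proved the following.

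**Theorem 1** ([12, 4]). *Suppose the bids are truncated so that $b_{i,j}\le B_i$ for all $i,j$. Given any fractional allocation, one can find in deterministic polynomial time an integral allocation with at least $3/4$ of its value. Consequently, offline budgeted allocation has a deterministic polynomial-time $4/3$-approximation algorithm.*

*Remark.* The following picture explains (3), although the proof does not need it. If a matching fills every slot with $h_k>0$, the bidder's load $\ell$ lies in $[a,a+B]$. Its prices then total $(1-t)\ell+ta$, which is the chord of $\min\{\ell,B\}$ over that interval. That sorted rounding confines the load to a window the width of one item is well known; see [11] and Budish et al. [3]. Kell & Sun [8] use chords of this kind to analyze a primal-dual algorithm for concave valuations.

## 3 Extensions

For the two special cases treated in [12], we change only $h_0$ and $t$. Let $M\le B$ be the bidder's largest bid, and discard the bidder if $M=0$. Set

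$$h_0=M,\qquad t=\max\Big\{0,\ 1-\frac{B-a}{M}\Big\}\in[0,1].$$

Then (2) and (4) still hold, and $(1-t)M+a\le B$, with equality if $t>0$. So (A) and (B) follow as before.

The price of $y$ is $L-t(L-a)$, so nothing is lost if $t=0$. If $t>0$, then $L-a\le L(1-a/B)=(1-t)LM/B$. In either case,

$$\sum_{k,j}y_{k,j}w_{k,j}\ \ge\ \Big(1-t(1-t)\frac MB\Big)L. \tag{7}$$

We use this bound in place of (C).

### 3.1 Small bids

Suppose that $b_{i,j}\le\epsilon B_i$ for all $i,j$, where $\epsilon\in[0,1]$. Then the right side of (7) is at least $(1-\epsilon/4)L$, and the approximation ratio is at most $4/(4-\epsilon)$.

### 3.2 Similar bids

Suppose that any two nonzero bids of the same bidder are within a factor $\lambda\ge1$ of each other. We need only consider a bidder with $t>0$. Write $s=1-t$.

Since $a=B-sM>0$, some term of $a$ is a nonzero bid, so $a\ge M/\lambda$. Thus $B=a+sM\ge(1/\lambda+s)M$. Combining this with $M\le B$, we see that the fraction of $L$ lost in (7) is at most

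$$g(s)=s(1-s)\min\Big\{1,\ \frac{\lambda}{1+\lambda s}\Big\}.$$

If $\lambda<2$, then $g(1/2)<1/4$. At every other point of $[0,1]$ we already have $s(1-s)<1/4$. Since $g$ is continuous, its maximum on $[0,1]$ is below $1/4$. Hence the approximation ratio is at most a constant smaller than $4/3$ that depends only on $\lambda$.

For an explicit bound, put $r=\sqrt{1+\lambda}$ and $u=1+\lambda s$. Since $u+r^2/u\ge2r$,

$$g(s)\ \le\ \frac{r^2+1-u-r^2/u}{r^2-1}\ \le\ \frac{r-1}{r+1}.$$

So for every $\lambda\ge 1$ the ratio is also at most $(1+\sqrt{1+\lambda})/2$. At $\lambda=1$ this is the bound $(1+\sqrt2)/2$ of [12].
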